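\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\BA}{\mathbf{A}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\BE}{\mathbf{E}}
\newcommand{\BF}{\mathbf{F}}
\newcommand{\BH}{\mathbf{H}}
\newcommand{\BX}{\mathbf{X}}
\newcommand{\BZ}{\mathbf{Z}}
\newcommand{\Bb}{\mathbf{b}}
\newcommand{\Be}{\mathbf{e}}
\newcommand{\Bg}{\mathbf{g}}
\newcommand{\Bq}{\mathbf{q}}
\newcommand{\Bu}{\mathbf{u}}
\newcommand{\Bv}{\mathbf{v}}
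\newcommand{\Bx}{\mathbf{x}}
\newcommand{\By}{\mathbf{y}}
\newcommand{\Br}{\mathfrak{r}_h}
\newcommand{\curl}{\nabla\times}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\depth}{\operatorname{depth}(\mathbb{T}_{\CI})}
\newcommand{\tol}{\mathrm{tol}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skp}[1]{\langle #1\rangle}

\title{Wave-number-explicit $\CH$-matrix approximability of inverses of FEM matrices for the time-harmonic Maxwell equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We approximate the inverse of the lowest order edge element matrix of a perfectly conducting cavity by $\CH$-matrices, with explicit dependence on the wave number $k$. The mesh is shape regular, and the material tensors are real, symmetric, bounded and uniformly positive definite. The error decays like $\exp(-b\sqrt r)$ in the block rank $r$, with $b$ independent of $k$, once $r\gtrsim (k^3+\CD)^{2/3}$. Here $\CD$ is a logarithmic potential of the discrete cavity eigenvalues. This threshold is $O(k^2)$ for all frequencies of a band outside a set of prescribed small relative measure. In a homogeneous medium it is $O(k^2)$ at every high frequency at which the discrete problem is polynomially stable and $kh\ln k$ is bounded. An example shows that neither the order $k^2$ nor the exponent $1/2$ can be improved.
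\end{abstract}

\section{Introduction}

Edge element discretizations of the time-harmonic Maxwell equations \cite{Mon03} produce sparse indefinite matrices with fully populated inverses. Fast direct solvers and many preconditioners replace such an inverse by an $\CH$-matrix \cite{Hac15}, in which the blocks that couple well separated groups of unknowns have a low rank $r$. Their cost is governed by the rank needed for a given accuracy, and this rank grows with the frequency.

The approximability of inverse FEM matrices was first established by Bebendorf and Hackbusch \cite{BH03} for scalar elliptic problems; the curl-curl operator is treated in \cite{BO09}. Faustmann, Melenk and Praetorius \cite{FMP15} gave a fully discrete analysis, in which the accuracy is not limited by the discretization error. Faustmann, Melenk and Parvizi \cite{FMP22} extended it to the time-harmonic Maxwell equations and obtained the rate $\exp(-br^{1/4}/\ln r)$. Their theorem concerns a homogeneous medium, sufficiently fine quasi-uniform meshes that satisfy a topological assumption, and a fixed wave number. The dependence of $b$ on the wave number is left open.

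Since then, Ma \cite{Ma26} has developed an abstract theory, explicit in the wave number, that covers Maxwell's equations with rough coefficients and gives the exponent $1/3$ in three dimensions. Ma and Zhang \cite{MZ25} applied this theory to edge element discretizations of the positive definite curl-curl problem. For the continuous scalar diffusion equation in $\R^d$, the exponent $1/(d-1)$ was recently proved by Jin \cite{Jin26} and by Hauck, Ma and Peterseim \cite{HMP26}. At high frequency, Engquist and Zhao \cite{EZ18} showed that the free space Helmholtz kernel between two separated solid sets has a numerical rank of about $k^2$. Their analysis uses the explicit kernel. We know of no published bound of this order for the inverse of a Maxwell FEM matrix.

The present paper provides such a bound. We prove the rate $\exp(-b\sqrt r)$, with $b$ independent of $k$, for all ranks above a threshold that is given explicitly by the discrete cavity eigenvalues. For most frequencies the threshold is $O(k^2)$. It is $O(k^2)$ also in the homogeneous setting of \cite{FMP22}, if the discrete problem is polynomially stable and $kh\ln k$ is bounded. A lower bound shows that the resulting rank $k^2+\ln^2(1/\tol)$ for the accuracy $\tol$ has the optimal order. We allow arbitrary shape regular meshes and real symmetric, uniformly positive definite $L^\infty$ material tensors. Losses enter only through a complex frequency parameter. As in \cite{FMP22}, the results concern the existence of approximations.

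Our proof treats the frequency as a complex variable. For a strongly absorbing frequency of modulus $\Lambda$, solutions decay at the rate $\Lambda$, as in the estimates of Combes and Thomas \cite{CT73}. An $n\times n$ minor of a far field block is then of size $e^{-cn\Lambda}$. Jensen's formula transfers this bound to the physical frequency at the price of one factor for each eigenvalue below $\Lambda^2$. There are $O(\Lambda^3)$ of these, and the choice $\Lambda\sim\sqrt n$ gives the result. Subharmonicity is used in a similar way for Lyapunov exponents in \cite{CS83}, and resolvent estimates for most frequencies are the subject of \cite{LSW21}. To handle graded meshes we use the determinant comparison of Li and Wang \cite{LW00}, which also underlies \cite{Jin26,HMP26}.

Section~\ref{sec:main} states the results. Section~\ref{sec:count} counts discrete eigenvalues by means of regular potentials. In Section~\ref{sec:lowdim} we approximate discrete solutions of the homogeneous equation from low-dimensional spaces. Section~\ref{sec:proof} completes the proofs, including that of the lower bound.

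\medskip
Concerning notation: $\skp{\cdot,\cdot}_G$ and $\norm{\cdot}_G$ denote the $L^2(G)$ inner product and norm. The index is omitted for $G=\Omega$, and functions are extended by zero outside $\Omega$. We write $s_1(\mathbf T)\ge s_2(\mathbf T)\ge\dots$ for the singular values of an operator, continued by zeros, and $\ln_+:=\max\{\ln,0\}$. Constants $C,c,b>0$ may change from line to line. Unless stated otherwise, they depend only on $\Omega$ and on the parameters $C_{\rm mat}$, $\gamma$, $\eta$ introduced below. In particular, they never depend on the frequency.

\section{Main results}\label{sec:main}

\subsection{Model problem}

Let $\Omega\subset\R^3$ be a bounded Lipschitz polyhedral domain of arbitrary topology with boundary $\Gamma$. Let $\varepsilon,\mu\in L^\infty(\Omega;\R^{3\times3})$ be symmetric with eigenvalues in $[C_{\rm mat}^{-1},C_{\rm mat}]$. For $\kappa\in\C\setminus\{0\}$ we consider
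\[
\mathcal L\BE:=\curl(\mu^{-1}\curl\BE)-\kappa\varepsilon\BE=\BF\quad\text{in }\Omega,\qquad \mathbf n\times\BE=0\quad\text{on }\Gamma,
\]
and call $k:=|\kappa|^{1/2}$ the wave number. A medium with conductivity $\varsigma\varepsilon$, driven at the frequency $\omega$, corresponds to $\kappa=\omega^2+i\omega\varsigma$. The setting of \cite{FMP22} is $\varepsilon=\mu=I$.

For $z\in\C$, $\nu>0$ and $\Bu,\Bv\in\BH_0(\operatorname{curl},\Omega)$, set
\[
a_z(\Bu,\Bv):=\skp{\mu^{-1}\curl\Bu,\curl\Bv}-z\skp{\varepsilon\Bu,\Bv},\qquad
\norm{\Bu}_{\nu,G}^2:=\norm{\curl\Bu}_G^2+\nu^2\norm{\Bu}_G^2 .
\]
For nonreal $z$ the form is coercive. Indeed, if $z=|z|e^{i\varphi}$ with $0<\varphi<2\pi$, then for $\alpha,\beta\ge0$
\begin{equation}\label{eq:coercive}
\Re\big(ie^{-i\varphi/2}(\alpha-z\beta)\big)=\sin(\varphi/2)\,(\alpha+|z|\beta)\ge\frac{|\Im z|}{2|z|}\,(\alpha+|z|\beta).
\end{equation}

\subsection{Discretization by edge elements}

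Let $\T_h$ be a conforming tetrahedral mesh of $\Omega$ with at least one interior vertex. We assume only shape regularity, $h_T:=\diam T\le\gamma|T|^{1/3}$, and put $h:=\max_Th_T$. Let $\BX_{h,0}\subset\BH_0(\operatorname{curl},\Omega)$ be the complex lowest order N\'ed\'elec space, and let $S^{1,1}_0\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions. The edge and nodal interpolation operators are $\Br$ and $i_h$.

Define $\BZ_h:=\{\Bv\in\BX_{h,0}:\curl\Bv=0\}$. The zero extension of $\Bv\in\BZ_h$ is the gradient of a function on $\R^3$ that is constant on each component of $\Gamma$. Hence the codimension of $\nabla S^{1,1}_0$ in $\BZ_h$ is bounded by the number of these components.

Let $\Psi_i$, $i\in\CI=\{1,\dots,N\}$, be the real basis functions associated with the interior edges, scaled so that $\norm{\Psi_i}=1$. For $\Bu=\sum_i\Bx_i\Psi_i$, shape regularity gives
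\begin{equation}\label{eq:basis}
\norm{\Bu}_T^2\sim\sum_{i}|\Bx_i|^2\norm{\Psi_i}_T^2\quad(T\in\T_h),\qquad\norm{\Bu}\sim\norm{\Bx}_2 .
\end{equation}
We set $\BA(z)_{ij}:=a_z(\Psi_j,\Psi_i)$. The stiffness matrix is $\BA:=\BA(\kappa)$.

The eigenvalues of the problem $a_0(\Bu,\Bv)=\lambda\skp{\varepsilon\Bu,\Bv}$ in $\BX_{h,0}$ are $0$, with eigenspace $\BZ_h\neq\{0\}$, and positive numbers $\lambda_1\le\lambda_2\le\dots$, repeated according to multiplicity. By \eqref{eq:basis} and the eigenfunction expansion,
\begin{equation}\label{eq:resolvent}
\norm{\BA(z)^{-1}}_2\sim\dist\big(z,\{0,\lambda_1,\lambda_2,\dots\}\big)^{-1}.
\end{equation}
We assume that $\BA$ is invertible. In particular, $|\kappa|^{-1}\le C\norm{\BA^{-1}}_2$. The effect of the resonances is measured by
\begin{equation}\label{eq:defD}
\CD(\kappa):=\sum_j\ln_+\frac{|\kappa|}{2|\lambda_j-\kappa|},\qquad K(\kappa):=e+\max_j\frac{|\kappa|}{|\lambda_j-\kappa|}.
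\end{equation}
The number $K$ is a stability constant: $K\le e+C|\kappa|\,\norm{\BA^{-1}}_2$ and $K\le e+|\kappa|/|\Im\kappa|$.

\subsection{Hierarchical matrices}

We use the definitions of \cite[Sec.~2.3]{FMP22}. A \emph{bounding box} of a nonempty cluster $\tau\subset\CI$ is a closed axis-parallel cube $B_\tau$ that contains $\operatorname{supp}\Psi_i$ for all $i\in\tau$. Given $\eta>0$, a pair $(\tau,\sigma)$ is \emph{$\eta$-admissible} if it has bounding boxes with
\begin{equation}\label{eq:adm}
\min\{\diam B_\tau,\diam B_\sigma\}\le\eta\dist(B_\tau,B_\sigma).
\end{equation}
For each admissible pair we fix such boxes.

A \emph{cluster tree} $\mathbb T_\CI$ arises from $\CI$ by recursive bisection. Starting from $\CI\times\CI$, a block $\tau\times\sigma$ is split into the products of the sons of $\tau$ and $\sigma$, unless it is admissible or one of the two clusters is a leaf. The final blocks form a partition $P$ of $\CI\times\CI$, and the admissible ones form the \emph{far field} $P_{\rm far}$. The \emph{sparsity constant} $C_{\rm sp}$ is the largest number of blocks of this construction that share a row cluster or a column cluster. An \emph{$\CH$-matrix of blockwise rank $r$} is a matrix whose far field blocks have rank at most $r$.

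\subsection{Main results}

\begin{theorem}\label{thm:main}
In the setting above, for every integer $r\ge1$ with
\begin{equation}\label{eq:threshold}
r\ge r_0(\kappa):=C_{\rm rk}\big(k^3+\CD(\kappa)\big)^{2/3},
\end{equation}
there is an $\CH$-matrix $\BB_\CH$ of blockwise rank $r$ such that
\[
\norm{\BA^{-1}-\BB_\CH}_2\le C_{\rm apx}\,C_{\rm sp}\depth\,|\kappa|^{-1}e^{-b\sqrt r}.
\]
The constants $C_{\rm rk},C_{\rm apx},b>0$ depend only on $\Omega$, $C_{\rm mat}$, $\gamma$ and $\eta$.
\end{theorem}

No resolution condition is imposed on the mesh, and the stability of the discrete problem enters only through the threshold $r_0$. The next result estimates this threshold.

\begin{corollary}\label{cor:threshold}
\begin{enumerate}[(i)]
\item For every $\kappa$ for which $\BA$ is invertible, $r_0\le Ck^2(\ln K)^{2/3}$.
\item For $\omega>0$ and $\delta\in(0,1)$ there is a set $E\subset[\omega^2,2\omega^2]$ of measure at most $\delta\omega^2$, depending on the mesh and the medium, such that
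\[
r_0\le Ck^2\big(\ln(5/\delta)\big)^{2/3}\qquad\text{if }\ \Re\kappa\in[\omega^2,2\omega^2]\setminus E,\quad|\Im\kappa|\le\omega^2.
\]
\item If $\varepsilon=\mu=I$, then $r_0\le Ck^2\big(1+(kh+k^{-1/2})\ln K\big)^{2/3}$.
\end{enumerate}
\end{corollary}

By (iii), a homogeneous medium has $r_0=O(k^2)$ for $k\ge2$ whenever $K$ is bounded by a fixed power of $k$ and $kh\ln k$ is bounded. For a fixed positive conductivity, the first condition holds on every mesh.

\begin{remark}
In \cite{FMP22} the mesh is quasi-uniform and the basis functions have unit edge integrals. This diagonal rescaling multiplies our error bound by $Ch^{-1}$. Under the stability hypothesis made there, $K$ is bounded for fixed $\kappa$, and ranks below $r_0$ are covered by enlarging the constant. Thus Theorem~\ref{thm:main} contains \cite[Thm.~1]{FMP22}, with $\sqrt r$ in place of $r^{1/4}/\ln r$ and without the topological assumption on the mesh.
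\end{remark}

Smaller blocks need smaller ranks. With block-dependent ranks $r_{\tau\sigma}$, the far field occupies $M:=\sum_{(\tau,\sigma)\in P_{\rm far}}r_{\tau\sigma}(|\tau|+|\sigma|)$ entries. On average over the frequency, the term $k^2$ in $M$ is not multiplied by the depth of the tree.

\begin{theorem}\label{thm:storage}
Suppose that the smaller box of every far field block on level $l$ has diameter at most $C_{\rm geo}2^{-l/3}$, as is the case for geometric bisection on quasi-uniform meshes. Let $\omega>0$, $\beta\in[-\omega^2,\omega^2]$ and $\tol\in(0,1/2)$. For all but finitely many $\lambda\in[\omega^2,2\omega^2]$, the problem with $\kappa=\lambda+i\beta$ admits an $\CH$-matrix with $\norm{\BA^{-1}-\BB_\CH}_2\le\tol\,\norm{\BA^{-1}}_2$ whose far field has $M(\lambda)$ entries, where
\[
\frac1{\omega^2}\int_{\omega^2}^{2\omega^2}M(\lambda)\,d\lambda\le C\,C_{\rm sp}N\Big(\omega^2+\depth\ln^2\frac{C_{\rm sp}\depth}{\tol}\Big).
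\]
Here $C$ depends also on $C_{\rm geo}$.
\end{theorem}

Finally, the order of the rank cannot be lowered, even for a homogeneous medium in a box.

\begin{theorem}\label{thm:lower}
Let $L:=(2+\sqrt3/\eta)\pi$, $\Omega=(0,L)\times(0,\pi)^2$, $\varepsilon=\mu=I$, and $\kappa=\omega^2+i\omega$ with $\omega\ge6$. Let $\tau$ and $\sigma$ consist of the indices $i$ with $\operatorname{supp}\Psi_i$ contained in $[0,\pi]^3$ and in $[L-\pi,L]\times[0,\pi]^2$, respectively. For every integer $r\ge0$ and all sufficiently small $h$, depending on $\omega$, $r$, $\gamma$ and $\eta$, the pair $(\tau,\sigma)$ is $\eta$-admissible and
\[
s_{r+1}(\BA^{-1}|_{\tau\times\sigma})\ge c\,\norm{\BA^{-1}}_2\cdot
\begin{cases}1,&r\le\omega^2/36,\\ e^{-C\sqrt r},&r>\omega^2/36.\end{cases}
\]
The constants $c$ and $C$ depend only on $\eta$ and $\gamma$.
\end{theorem}

In this example $K\le e+2\omega$. Hence, for small $\tol$ and sufficiently fine meshes, the least rank that approximates the block up to $\tol\,\norm{\BA^{-1}}_2$ is bounded above and below by constant multiples of $k^2+\ln^2(1/\tol)$. We do not know whether the exponent $2/3$ in Corollary~\ref{cor:threshold}(i) is optimal.

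\section{Regular potentials and discrete eigenvalues}\label{sec:count}

The following lemma combines standard facts; the construction is that of \cite[Sec.~5]{HX07}.

\begin{lemma}\label{lem:potential}
There is a linear map $\BX_{h,0}\ni\Bu\mapsto\Bq\in H^1_0(\Omega)^3$ with
\[
\curl\Bq=\curl\Bu,\qquad\norm{\Bq}\le C\norm{\Bu},\qquad\norm{\nabla\Bq}\le C\norm{\curl\Bu}.
\]
The interpolant $\Pi\Bu:=\Br\Bq\in\BX_{h,0}$ is well defined, $\Bu-\Pi\Bu\in\BZ_h$, and
\begin{equation}\label{eq:interp}
\norm{\Bq-\Pi\Bu}_T\le Ch_T\norm{\nabla\Bq}_T\qquad\forall T\in\T_h .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Bu^\perp$ be the component of $\Bu$ that is $L^2$-orthogonal to all curl-free fields in $\BH_0(\operatorname{curl},\Omega)$. Then $\norm{\Bu^\perp}\le\norm{\Bu}$, and $\norm{\Bu^\perp}\le C\norm{\curl\Bu}$ by the Poincar\'e--Friedrichs inequality \cite[Sec.~4]{Hip02}. The regular decomposition \cite[Lem.~3 and App.~A]{FMP22} is given by linear operators. It yields $\Bu^\perp=\Bq+\nabla p$ with $\Bq\in H^1_0(\Omega)^3$, $\norm{\Bq}\le C\norm{\Bu^\perp}$ and $\norm{\Bq}_{H^1(\Omega)}\le C\norm{\Bu^\perp}_{\BH(\operatorname{curl},\Omega)}$.

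Since $\curl\Bq$ is a discrete field, $\Br\Bq$ is well defined and has the same curl as $\Bq$ \cite[Lem.~4.6]{Hip02}. On an element $T$ we have $\Bq=\frac12(\curl\Bq)\times x+\nabla p_T$ with $|p_T|_{H^2(T)}\le C\norm{\nabla\Bq}_T$. Thus $\Bq-\Br\Bq=\nabla(p_T-i_hp_T)$ on $T$, which implies \eqref{eq:interp}.
\end{proof}

We also need a cavity problem that is localized near a box. Let $B$ be a closed cube with $\rho:=\eta^{-1}\diam B\le\diam\Omega$, and set
\begin{equation}\label{eq:local}
d(x):=\dist(x,B),\qquad B^t:=\{d\le t\},\qquad
w:=\begin{cases}1&\text{in }B^\rho,\\(\rho/\diam\Omega)^2&\text{elsewhere.}\end{cases}
\end{equation}
Let $a_z^B$ be the form $a_z$ with $w\varepsilon$ in place of $\varepsilon$. We denote the positive eigenvalues of $a_0(\Bu,\Bv)=\lambda\skp{w\varepsilon\Bu,\Bv}$ in $\BX_{h,0}$ by $\lambda_j^B$. The quantity $\CD_B(\kappa)\in[0,\infty]$ is defined by \eqref{eq:defD} with $\lambda^B_j$ in place of $\lambda_j$. For $\rho=\diam\Omega$ we recover the original eigenvalues.

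\begin{lemma}\label{lem:weyl}
For all $t>0$ there holds $\#\{j:\lambda_j^B\le t\}\le C(\rho^2t)^{3/2}$. In particular, $\#\{j:\lambda_j\le t\}\le Ct^{3/2}$.
\end{lemma}

\begin{proof}
Let $V$ be the span of the eigenfunctions with $0<\lambda_j^B\le t$. Every $\Bu\in V$ is orthogonal to $\BZ_h$ in the inner product $\skp{w\varepsilon\cdot,\cdot}$, and $\Pi\Bu-\Bu\in\BZ_h$. Therefore
\begin{equation}\label{eq:rayleigh}
a_0(\Bu,\Bu)\le t\skp{w\varepsilon\Bu,\Bu}\le t\skp{w\varepsilon\Pi\Bu,\Pi\Bu}.
\end{equation}

\textbf{Step 1:} (small $t$) An inverse estimate, \eqref{eq:interp} and H\"older's inequality give
\[
\norm{\Pi\Bu}_{L^6(T)}\le Ch_T^{-1}\norm{\Pi\Bu}_T\le C\big(\norm{\Bq}_{L^6(T)}+\norm{\nabla\Bq}_T\big).
\]
Summing the sixth powers and using Sobolev's inequality, we get $\norm{\Pi\Bu}_{L^6(\Omega)}\le C\norm{\curl\Bu}$. Since $\norm{w}_{L^{3/2}(\Omega)}\le C\rho^2$, the right-hand side of \eqref{eq:rayleigh} is at most $Ct\rho^2a_0(\Bu,\Bu)$. Hence $V=\{0\}$ for $t<c\rho^{-2}$.

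\textbf{Step 2:} (large $t$) Let $G\subset\R^3$ satisfy $\diam G\le CR$, and let $0<\delta\le R$. We impose two sets of linear conditions on $\Bu$. First, $\Pi\Bu$ vanishes on every element with $h_T\ge\delta$ that meets $G$. Second, $\Bq$ has zero mean on every cube of a grid of width $\delta$ that meets the $\delta$-neighborhood of $G$. Each element of the first kind has a part of volume at least $\gamma^{-3}\delta^3$ in this neighborhood. So there are at most $C(R/\delta)^3$ conditions. They imply, by \eqref{eq:interp} and Poincar\'e's inequality on the cubes,
\[
\norm{\Pi\Bu}_G\le C\delta\norm{\nabla\Bq}\le C\delta\norm{\curl\Bu}.
\]
For $\delta\le\rho$, apply this to the triples $(B^\rho,\rho,\delta)$ and $(\Omega,\diam\Omega,\delta\diam\Omega/\rho)$. Under $C(\rho/\delta)^3$ conditions, the right-hand side of \eqref{eq:rayleigh} is then at most $Ct\delta^2a_0(\Bu,\Bu)$. For $t\ge c\rho^{-2}$ we may take $\delta=\theta t^{-1/2}$ with a small constant $\theta$, which forces $\Bu=0$. Thus $\dim V\le C(\rho^2t)^{3/2}$.
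\end{proof}

In a homogeneous medium, only a small fraction of these eigenvalues can lie in a short interval.

\begin{lemma}\label{lem:cluster}
Let $\varepsilon=\mu=I$. Then, for $\omega>0$ and $0<t\le1$,
\[
\#\{j:|\lambda_j-\omega^2|\le t\omega^2\}\le C\omega^3\alpha,\qquad\alpha:=t+\omega h+\omega^{-1/2}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:weyl}, we may assume that $\alpha$ is smaller than a constant chosen below. In particular, $t<1$, $\omega\ge1$ and $\omega h\le1$. Let $V$ be the span of the eigenfunctions in question, and let $\Bu\in V$. Then $\norm{\curl\Bu}\le2\omega\norm{\Bu}$ and
\begin{equation}\label{eq:quasi}
|a_{\omega^2}(\Bu,\Bv)|\le t\omega^2\norm{\Bu}\norm{\Bv}\qquad\forall\Bv\in\BX_{h,0}.
\end{equation}
The potential of Lemma~\ref{lem:potential} satisfies $\norm{\Bq}\le C\norm{\Bu}$ and $\norm{\nabla\Bq}\le C\omega\norm{\Bu}$. Since $\Bu\perp\BZ_h$, estimate \eqref{eq:interp} gives
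\begin{equation}\label{eq:uq}
\norm{\Bu}^2=\skp{\Bu,\Pi\Bu}\le|\skp{\Bu,\Bq}|+C\alpha\norm{\Bu}^2 .
\end{equation}
Let $\theta\in(0,1)$ and $\beta\in[\alpha,1/2]$. Constants $C_\theta\ge1$ may depend on $\theta$, but not on $\beta$.

\textbf{Step 1:} (boundary layer) Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$, with $\chi=1$ outside the layer $\{\dist(\cdot,\Gamma)<\omega^{-1/2}\}$, and with $|\nabla^j\chi|\le C\omega^{j/2}$ for $j\le2$. We require $\Bq$ to have zero mean on the cubes of a grid of width $\theta/\omega$ that meet this layer. These are at most $C_\theta\omega^{5/2}$ conditions, and they give $\norm{(1-\chi)\Bq}\le C\theta\norm{\Bu}$.

\textbf{Step 2:} (interior) Expand $\Bq$ in a Fourier series on a fixed cube $Q\supset\overline\Omega$. We require the coefficients of the frequencies $\xi$ with $||\xi|^2-\omega^2|\le\beta\omega^2$ to vanish. Since $\beta\ge\omega^{-1}$, these are at most $C\beta\omega^3$ conditions. Let $\Bq'$ be the part of the series with $|\xi|\le\omega/\theta$, so that $\norm{\Bq-\Bq'}_Q\le C\theta\norm{\Bu}$.

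The symbol of $\curl\curl{}-\omega^2$ is symmetric with eigenvalues $|\xi|^2-\omega^2$ and $-\omega^2$. Hence there is a trigonometric polynomial $\Bv$ with
\[
\curl\curl\Bv-\omega^2\Bv=\Bq',\qquad\norm{\Bv}_{H^j(Q)}\le C_\theta\,\omega^{j-2}\beta^{-1}\norm{\Bu}\quad(j\le2).
\]
The same bounds hold for $\chi\Bv$. By the product rule and integration by parts,
\[
|\skp{\Bu,\chi\Bq'}-a_{\omega^2}(\Bu,\chi\Bv)|\le C\norm{\Bu}\big(\omega^{1/2}\norm{\Bv}_{H^1(Q)}+\omega\norm{\Bv}_Q\big)\le C_\theta\,\omega^{-1/2}\beta^{-1}\norm{\Bu}^2 .
\]
For $\mathbf f=\chi\Bv$ we use the standard estimates $\norm{\mathbf f-\Br\mathbf f}\le C(h|\mathbf f|_{H^1}+h^2|\mathbf f|_{H^2})$ and $\norm{\curl(\mathbf f-\Br\mathbf f)}\le Ch|\mathbf f|_{H^2}$. Together with \eqref{eq:quasi}, they yield
\[
|a_{\omega^2}(\Bu,\mathbf f)|\le|a_{\omega^2}(\Bu,\mathbf f-\Br\mathbf f)|+|a_{\omega^2}(\Bu,\Br\mathbf f)|\le C_\theta(\omega h+t)\beta^{-1}\norm{\Bu}^2 .
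\]

\textbf{Step 3:} Inserting these bounds in \eqref{eq:uq}, we obtain $\norm{\Bu}^2\le(C\theta+C\alpha+C_\theta\alpha/\beta)\norm{\Bu}^2$. Fix $\theta$ with $C\theta\le1/4$, and set $\beta:=4C_\theta\alpha$. For $\alpha$ so small that $C\alpha\le1/4$ and $\beta\le1/2$, it follows that $\Bu=0$. Hence $\dim V$ is at most the number of conditions, which is bounded by $C\alpha\omega^3$.
\end{proof}

\section{Low-dimensional approximation of discrete $\mathcal L$-harmonic functions}\label{sec:lowdim}

Throughout this section, $B$, $\rho$, $d$, $B^t$ and $w$ are as in \eqref{eq:local}.

\subsection{A Caccioppoli-type argument for absorbing frequencies}

Let $t\ge0$ and $\delta>0$ with $t+3\delta\le\rho$. Define a cut-off function and a shell by
\[
\chi:=\min\{1,\max\{0,(t+2\delta-d)/\delta\}\},\qquad\Sigma:=\{t<d<t+3\delta\}.
\]
An element on which $\chi$ is not constant is called a \emph{transition element}. On all other elements, $\chi\equiv0$ or $\chi\equiv1$. Let $\T_\chi$ be the set of transition elements with $h_T<\delta$. Let $\BX_\chi\subset\BX_{h,0}$ consist of the fields that vanish on the remaining transition elements.

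\begin{lemma}\label{lem:cutoff}
\begin{enumerate}[(i)]
\item The elements of $\T_\chi$ lie in $\Sigma$, and $\operatorname{codim}\BX_\chi\le C(\rho/\delta)^2$.
\item Let $\Bu\in\BX_\chi$. Every element that meets $B^t$ satisfies $\chi\equiv1$ or $\Bu\equiv0$. The field $\Br(\chi\Bu)$ equals $\Bu$ on $B^t$ and vanishes outside $B^{t+3\delta}$.
\item For $T\in\T_h$, $\Bu\in\BX_{h,0}$ and affine $p$, we have $\norm{\Br(\chi\Bu)}_T\le C\norm{\Bu}_T$ and
\[
\norm{\curl\Br(\chi\Bu)}_T\le\norm{\curl\Bu}_T+C\delta^{-1}\norm{\Bu}_T,\qquad
\norm{\nabla i_h(\chi p)}_T\le\norm{\nabla p}_T+C\delta^{-1}\norm{p}_T .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A transition element contains a point $x$ with $t+\delta<d(x)<t+2\delta$. If $h_T<\delta$, then $T\subset\Sigma$. Otherwise, shrinking $T$ towards $x$ to the diameter $\delta$ gives a subset of $T\cap\Sigma$ of volume at least $\gamma^{-3}\delta^3$. Since $|\Sigma|\le C\rho^2\delta$ and each element has six edges, (i) follows. Assertion (ii) is a consequence of (i).

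For (iii), fix $x_T\in T$ and write $\Br(\chi\Bu)=\chi(x_T)\Bu+\Br((\chi-\chi(x_T))\Bu)$ on $T$. Now use $|\chi-\chi(x_T)|\le\min\{1,h_T/\delta\}$, the $L^\infty(T)$-stability of $\Br$ and inverse estimates. The nodal interpolant is treated in the same way.
\end{proof}

The next lemma is the determinant comparison of \cite{LW00}; see also \cite[Sec.~2.1]{HMP26}.

\begin{lemma}\label{lem:det}
Let $p_0\le p_1\le\dots\le p_J$, $J\ge1$, be Hilbertian seminorms on a finite-dimensional space, and let $\vartheta\in(0,1)$. Suppose that, for each $j$, we have $p_{j-1}\le\vartheta p_j$ on a subspace of codimension at most $m$. Then $p_0\le\vartheta^{J/2}p_J$ on a subspace of codimension at most $2m$.
\end{lemma}

\begin{proof}
Otherwise the Hermitian form $p_0^2-\vartheta^Jp_J^2$ is positive definite on a subspace of dimension $2m+1$. On this subspace the Gram matrices $G_j$ of the $p_j$ are positive definite, and $\det G_0/\det G_J>\vartheta^{J(2m+1)}$. All eigenvalues of $G_j^{-1}G_{j-1}$ are at most $1$. By the min-max principle, at least $m+1$ of them are at most $\vartheta^2$. Hence $\det G_0/\det G_J\le\vartheta^{2J(m+1)}$, a contradiction.
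\end{proof}

\begin{lemma}\label{lem:decay}
Let $|\Im z|\ge|z|/4$ and $\nu:=|z|^{1/2}\ge1/\rho$. Let $Y$ be the space of all $\By\in\BX_{h,0}$ with $a_z(\By,\Bv)=0$ for every $\Bv\in\BX_{h,0}$ that vanishes outside $B^{\rho/4}$. On a subspace of $Y$ of codimension at most $C(\nu\rho)^2$, there holds
\[
\norm{\By}_{\nu,B}\le e^{-c\nu\rho}\norm{\By}_{\nu,B^{\rho/4}} .
\]
\end{lemma}

\begin{proof}
Put $J:=\lceil\nu\rho\rceil$ and $\delta:=\rho/(12J)\ge1/(24\nu)$. For $1\le j\le J$, consider the cut-off function $\chi$ with $t=3(j-1)\delta$, and let $\By\in Y\cap\BX_\chi$. By Lemma~\ref{lem:cutoff}(ii), we have $a_z(\By,\Br(\chi\By))=0$.

Multiply this identity by the factor in \eqref{eq:coercive} and take the real part. The elements with $\chi\equiv1$ contribute at least $c\norm{\By}_{\nu,B^t}^2$. Apart from these, only the elements of $\T_\chi$ contribute. By Lemma~\ref{lem:cutoff}(iii), their contribution is at most $C\norm{\By}^2_{\nu,\Sigma}$ in modulus. Thus
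\[
\norm{\By}_{\nu,B^t}^2\le C\big(\norm{\By}_{\nu,B^{t+3\delta}}^2-\norm{\By}_{\nu,B^t}^2\big),
\]
that is, $\norm{\By}_{\nu,B^t}\le\vartheta\norm{\By}_{\nu,B^{t+3\delta}}$ with a constant $\vartheta<1$. Since $\operatorname{codim}\BX_\chi\le C(\nu\rho)^2$, Lemma~\ref{lem:det} applied to $p_j=\norm{\cdot}_{\nu,B^{3j\delta}}$ finishes the proof.
\end{proof}

\subsection{Continuation in the frequency}

\begin{lemma}\label{lem:jensen}
Let $t\ge|\kappa|/2$, and let
\[
\mathbf T(z)=\mathbf T_0(z)+\sum_j\frac{\mathbf R_j}{\xi_j-z}
\]
be a family of operators between two finite-dimensional Hilbert spaces. Here $\mathbf T_0$ is holomorphic near the disc $|z-\kappa|\le t$, the sum is finite, $\xi_j\in\R\setminus\{\kappa\}$, and $\operatorname{rank}\mathbf R_j\le1$. Suppose that there are $C_0>0$, $X\ge0$ and an integer $m\ge0$ such that, for nonreal $z$ with $|z-\kappa|=t$,
\begin{enumerate}[(a)]
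\item $\norm{\mathbf T(z)}\le C_0|z|/|\Im z|$;
\item $s_{m+1}(\mathbf T(z))\le C_0e^{-X}$ if $|\Im z|\ge|z|/4$.
\end{enumerate}
Then, for all integers $n\ge\max\{2m,1\}$,
\[
s_n(\mathbf T(\kappa))\le6C_0\exp\Big(-\frac X{12}+\frac1n\sum_j\ln_+\frac t{|\xi_j-\kappa|}\Big).
\]
\end{lemma}

\begin{proof}
We may assume $s_n(\mathbf T(\kappa))>0$. Let $\mathbf U$ and $\mathbf V$ be the isometries on $\C^n$ formed by the first $n$ left and right singular vectors of $\mathbf T(\kappa)$. The function $g(z):=\det(\mathbf U^*\mathbf T(z)\mathbf V)$ satisfies
\[
|g(\kappa)|\ge s_n(\mathbf T(\kappa))^n,\qquad|g(z)|\le\prod_{i\le n}s_i(\mathbf T(z)).
\]
A determinant depends affinely on the coefficient of each rank one summand. Hence $g(z)\prod_j(\xi_j-z)$ is holomorphic near the disc, and the logarithm of its modulus is subharmonic. Let $\mathcal M$ denote the mean over the circle $z=\kappa+te^{i\varphi}$. Since $\mathcal M\ln|\xi_j-z|=\ln\max\{t,|\xi_j-\kappa|\}$, we obtain
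\begin{equation}\label{eq:jensen}
\ln|g(\kappa)|\le\mathcal M\ln|g|+\sum_j\ln_+\frac t{|\xi_j-\kappa|}.
\end{equation}

On the circle we have $|z|\le3t$. Moreover, $|\Im z|=|\Im\kappa+t\sin\varphi|$ is the modulus of a quadratic polynomial in $e^{i\varphi}$ whose leading coefficient has modulus $t/2$. So $\mathcal M\ln|\Im z|\ge\ln(t/2)$, and $\mathcal M\ln(|z|/|\Im z|)\le\ln6$.

By (a), $|g(z)|\le(C_0|z|/|\Im z|)^n$. On one of the two arcs $\pm\varphi\in[\pi/3,2\pi/3]$ we have $|\Im z|\ge\sqrt3t/2\ge|z|/4$. There (b) improves the bound by the factor $e^{-(n-m)X}\le e^{-nX/2}$. This arc is one sixth of the circle, so $\mathcal M\ln|g|\le n\ln(6C_0)-nX/12$. Inserting this in \eqref{eq:jensen} proves the lemma.
\end{proof}

\subsection{Low-dimensional approximation at the physical frequency}

The space of fields that are discrete $\mathcal L$-harmonic near $B$ is
\[
\CH_\kappa(B):=\big\{\Bu\in\BX_{h,0}:a_\kappa(\Bu,\Psi_i)=0\text{ for all }i\text{ whose closed edge meets }\{d<\rho\}\big\}.
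\]

\begin{proposition}\label{prop:local}
Let $\kappa\neq0$ and $\nu:=\max\{k,1/\rho\}$. There are constants $C_1,C,b>0$ such that, for every integer $r\ge C_1((k\rho)^3+\CD_B(\kappa))^{2/3}$, the estimate
\[
\norm{\Bu}_B\le Ce^{-b\sqrt r}\,\nu^{-1}\norm{\Bu}_{\nu,\Omega}
\]
holds on a subspace of $\CH_\kappa(B)$ of codimension at most $r$.
\end{proposition}

\begin{proof}
Since $\norm{\Bu}_B\le\nu^{-1}\norm{\Bu}_{\nu,\Omega}$, we may assume that $r$ exceeds a suitable constant. The hypothesis on $r$ implies that $\kappa$ is none of the $\lambda_j^B$.

\textbf{Step 1:} (localization) Take the cut-off function $\chi$ with $t=\delta=\rho/4$, so that $\Sigma=\{\rho/4<d<\rho\}$. For $\Bu\in\CH_\kappa(B)\cap\BX_\chi$, put $\widetilde\Bu:=\Br(\chi\Bu)$ and
\[
f_\Bu(\Bv):=a_\kappa^B(\widetilde\Bu,\Bv)=a_\kappa(\widetilde\Bu,\Bv)=a_\kappa(\widetilde\Bu,\Bv)-a_\kappa(\Bu,\Br(\chi\Bv)),\qquad\Bv\in\BX_{h,0}.
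\]
Here we used that $w=1$ on the support of $\widetilde\Bu$ and that $\Bu\in\CH_\kappa(B)$. Only the elements of $\T_\chi$ contribute to the last difference. Hence Lemma~\ref{lem:cutoff} gives
\begin{equation}\label{eq:fu}
|f_\Bu(\Bv)|\le C\norm{\Bu}_{\nu,\Sigma}\norm{\Bv}_{\nu,\Sigma}.
\end{equation}

\textbf{Step 2:} (the kernel of the curl) For $p\in S^{1,1}_0$ we have $a_\kappa(\Bu,\nabla i_h(\chi p))=0$. Since $\kappa\ne0$, this means $\skp{\varepsilon\Bu,\nabla i_h(\chi p)}=0$. As in Step~1, we get
\[
\skp{\varepsilon\widetilde\Bu,\nabla p}=\sum_{T\in\T_\chi}\big(\skp{\varepsilon\widetilde\Bu,\nabla p}_T-\skp{\varepsilon\Bu,\nabla i_h(\chi p)}_T\big).
\]
We impose on $\Bu$ the single condition $\sum_{T\in\T_\chi}\skp{\varepsilon\Bu,\nabla i_h\chi}_T=0$. Then the right-hand side does not change when a constant is subtracted from $p$. The shell $\Sigma\subset\R^3$ is a connected Lipschitz domain whose shape depends only on $\eta$. Poincar\'e's inequality on $\Sigma$ for the zero extension of $p$ and Lemma~\ref{lem:cutoff}(iii) show that
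\[
|\skp{\varepsilon\widetilde\Bu,\nabla p}|\le C\norm{\Bu}\norm{\nabla p}_\Sigma .
\]
The Riesz representative $\Bg_\Bu$ of this functional in $\{\nabla p|_\Sigma:p\in S_0^{1,1}\}$ depends linearly on $\Bu$, and it satisfies
\begin{equation}\label{eq:gu}
\norm{\Bg_\Bu}_\Sigma\le C\norm{\Bu},\qquad\skp{\Bg_\Bu,\Bv}_\Sigma=\skp{\varepsilon\widetilde\Bu,\Bv}
\end{equation}
for $\Bv\in\nabla S^{1,1}_0$. After a bounded number of further linear conditions on $\Bu$, the identity holds for all $\Bv\in\BZ_h$.

Let $W\subset\CH_\kappa(B)\cap\BX_\chi$ be the subspace defined by these conditions. Its codimension $m_0$ in $\CH_\kappa(B)$ is bounded by a constant. We equip $W$ with the norm $\nu^{-1}\norm{\cdot}_{\nu,\Omega}$.

\textbf{Step 3:} (a rational family) For $\Bu\in W$ define
\[
f^z_\Bu(\Bv):=f_\Bu(\Bv)+(\kappa-z)\skp{\Bg_\Bu,\Bv}_\Sigma .
\]
For $z\notin\{0,\lambda_1^B,\lambda_2^B,\dots\}$, let $\By(z)\in\BX_{h,0}$ solve $a_z^B(\By(z),\Bv)=f_\Bu^z(\Bv)$ for all $\Bv\in\BX_{h,0}$. Set $\mathbf T(z)\Bu:=\By(z)|_B$, measured in the $L^2(B)$-norm. Since $\By(\kappa)=\widetilde\Bu$, we have $\mathbf T(\kappa)\Bu=\Bu|_B$.

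By \eqref{eq:gu}, $f^z_\Bu(\Bv)=-z\skp{\varepsilon\widetilde\Bu,\Bv}$ for $\Bv\in\BZ_h$. In the expansion of $\By(z)$ in eigenfunctions that are orthonormal for $\skp{w\varepsilon\cdot,\cdot}$, the component in $\BZ_h$ is therefore independent of $z$. The eigenfunction $\phi_j$ belonging to $\lambda_j^B$ has the coefficient
\[
\frac{f_\Bu^z(\phi_j)}{\lambda_j^B-z}=\frac{f_\Bu^{\lambda_j^B}(\phi_j)}{\lambda_j^B-z}+\skp{\Bg_\Bu,\phi_j}_\Sigma .
\]
Thus $\mathbf T$ has the form required in Lemma~\ref{lem:jensen}, with $\xi_j=\lambda_j^B$ and constant $\mathbf T_0$. In particular, it has no pole at $z=0$.

\textbf{Step 4:} (estimates on a circle) Let $\Lambda\ge2\nu$, and let $z$ be nonreal with $|z-\kappa|=\Lambda^2$. Then $\frac34\Lambda^2\le|z|\le\frac54\Lambda^2$. By \eqref{eq:fu} and \eqref{eq:gu},
\[
|f_\Bu^z(\Bv)|\le C\Lambda\nu^{-1}\norm{\Bu}_{\nu,\Omega}\norm{\Bv}_{\Lambda,\Sigma}.
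\]
Testing with $\Bv=\By(z)$ and using \eqref{eq:coercive} and $w=1$ on $B^\rho$, we find
\[
\norm{\By(z)}_B\le\Lambda^{-1}\norm{\By(z)}_{\Lambda,B^\rho}\le C\frac{|z|}{|\Im z|}\,\nu^{-1}\norm{\Bu}_{\nu,\Omega}.
\]
This is hypothesis (a) of Lemma~\ref{lem:jensen} with $C_0=C$. If $\Bv$ vanishes outside $B^{\rho/4}$, then $f^z_\Bu(\Bv)=0$, and so $a_z(\By(z),\Bv)=0$. For $|\Im z|\ge|z|/4$, Lemma~\ref{lem:decay} therefore applies to $\By(z)$. With the last display, it gives hypothesis (b) with $m\le C(\Lambda\rho)^2$ and $X=c\Lambda\rho$.

\textbf{Step 5:} (the poles) Since $\lambda_j^B\le3\max\{|\lambda_j^B-\kappa|,|\kappa|/2\}$, we have
\[
\ln_+\frac{\Lambda^2}{|\lambda_j^B-\kappa|}\le\ln_+\frac{3\Lambda^2}{\lambda_j^B}+\ln_+\frac{|\kappa|}{2|\lambda_j^B-\kappa|}.
\]
Lemma~\ref{lem:weyl} bounds the sum of the first terms:
\[
\sum_j\ln_+\frac{3\Lambda^2}{\lambda_j^B}=\int_0^{3\Lambda^2}\#\{j:\lambda_j^B\le s\}\,\frac{ds}s\le C(\Lambda\rho)^3 .
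\]
Lemma~\ref{lem:jensen} now provides constants $c_2,C_2>0$ such that
\[
s_n(\mathbf T(\kappa))\le C\exp\Big(-c_2\Lambda\rho+\frac{C_2(\Lambda\rho)^3+\CD_B(\kappa)}n\Big)\qquad\text{for }n\ge2C_2(\Lambda\rho)^2 .
\]

Take $n:=r+1-m_0\ge r/2$ and $\Lambda\rho:=\theta\sqrt n$, where $2C_2\theta^2=\min\{1,c_2\}$. For large $r$ and large $C_1$, the hypothesis on $r$ ensures $\Lambda\ge2\nu$ and $\CD_B(\kappa)\le c_2\theta n^{3/2}/4$. Hence $s_n(\mathbf T(\kappa))\le Ce^{-c_2\theta\sqrt n/4}$. The assertion follows by restricting to the orthogonal complement in $W$ of the first $n-1$ right singular vectors of $\mathbf T(\kappa)$.
\end{proof}

\section{Proof of main results}\label{sec:proof}

\subsection{Upper bounds}

We first pass to the matrix level. A second application of Lemma~\ref{lem:jensen} then replaces the localized eigenvalues by those of the original problem.

\begin{lemma}\label{lem:block}
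Let $(\tau,\sigma)$ be $\eta$-admissible, let $B$ be the smaller of the two bounding boxes, and let $\rho=\eta^{-1}\diam B$. There are constants $C_3,C,b>0$ such that, for all integers $r\ge1$:
\begin{enumerate}[(i)]
\item if $r\ge C_3((k\rho)^3+\CD_B(\kappa))^{2/3}$, then $s_{r+1}(\BA^{-1}|_{\tau\times\sigma})\le C\norm{\BA^{-1}}_2\,e^{-b\sqrt r}$;
\item if $r\ge C_3((k\rho)^3+\CD(\kappa))^{2/3}$, then $s_{r+1}(\BA^{-1}|_{\tau\times\sigma})\le C|\kappa|^{-1}e^{-b\sqrt r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\BA^T=\BA$, we may assume $B=B_\tau$. By \eqref{eq:adm}, $\rho\le\dist(B_\tau,B_\sigma)\le\diam\Omega$.

\textbf{Step 1:} (proof of (i)) Let $\Bb\in\C^N$ be supported in $\sigma$, and set $\Bx:=\BA^{-1}\Bb$ and $\Bu:=\sum_i\Bx_i\Psi_i$. Then $a_\kappa(\Bu,\Psi_i)=\Bb_i$. The edges belonging to $\sigma$ lie in $\{d\ge\rho\}$, so $\Bu\in\CH_\kappa(B)$. By \eqref{eq:basis},
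\[
\norm{\Bx|_\tau}_2\le C\norm{\Bu}_B,\qquad\norm{\Bu}\le C\norm{\BA^{-1}}_2\norm{\Bb}_2 .
\]
From $a_\kappa(\Bu,\Bu)=\Bx^H\Bb$ and $1\le Ck^2\norm{\BA^{-1}}_2$ we get
\[
\norm{\curl\Bu}^2\le C\big(k^2\norm{\Bu}^2+\norm{\BA^{-1}}_2\norm{\Bb}_2^2\big)\le Ck^2\norm{\BA^{-1}}_2^2\norm{\Bb}_2^2 .
\]
Thus $\nu^{-1}\norm{\Bu}_{\nu,\Omega}\le C\norm{\BA^{-1}}_2\norm{\Bb}_2$ for $\nu=\max\{k,1/\rho\}$. Proposition~\ref{prop:local} gives
\[
\norm{\Bx|_\tau}_2\le Ce^{-b\sqrt r}\norm{\BA^{-1}}_2\norm{\Bb}_2
\]
for all $\Bb$ in a subspace of codimension at most $r$. The min-max principle yields (i).

\textbf{Step 2:} (proof of (ii)) Apply Lemma~\ref{lem:jensen} to $\mathbf T(z):=\BA(z)^{-1}|_{\tau\times\sigma}$ with $t=|\kappa|/2$. The eigenfunction expansion shows that $\mathbf T$ has the required form with $\xi_j=\lambda_j$, because the pole $z=0$ lies outside the disc. On the circle we have $|z|\sim|\kappa|$, so \eqref{eq:resolvent} gives (a) with $C_0=C|\kappa|^{-1}$.

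If, in addition, $|\Im z|\ge|z|/4$, then $\norm{\BA(z)^{-1}}_2\le C|\kappa|^{-1}$. Moreover, each term of $\CD_B(z)$ is at most $\ln2$, and only eigenvalues below $\frac32|z|$ contribute. So $\CD_B(z)\le C(k\rho)^3$ by Lemma~\ref{lem:weyl}. Let $m:=\lfloor(r+1)/2\rfloor\ge r/2$. If $C_3$ is large enough, Step~1 applies at the parameter $z$ with rank $m$. It gives (b) with $X=b\sqrt{r/2}$. With $n=r+1$ we conclude that
\[
s_{r+1}(\BA^{-1}|_{\tau\times\sigma})\le C|\kappa|^{-1}\exp\Big(-\frac{b\sqrt{r/2}}{12}+\frac{\CD(\kappa)}{r+1}\Big).
\]
Since $\CD(\kappa)\le(r/C_3)^{3/2}$, assertion (ii) follows for large $C_3$, with a smaller $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $\BB_\CH$ by the truncated singular value decomposition of rank $r$ on each far field block, and by $\BA^{-1}$ on the other blocks. Let $\epsilon$ be the largest spectral norm of a block error. The clusters of one level are disjoint, and each occurs in at most $C_{\rm sp}$ blocks as a row cluster and as a column cluster. By the Cauchy--Schwarz inequality, the errors of one level therefore form a matrix of norm at most $C_{\rm sp}\epsilon$. The root block is not admissible, so
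\begin{equation}\label{eq:assemble}
\norm{\BA^{-1}-\BB_\CH}_2\le C_{\rm sp}\depth\,\epsilon .
\end{equation}
Since $\rho\le\diam\Omega$, condition \eqref{eq:threshold} with a large $C_{\rm rk}$ implies the hypothesis of Lemma~\ref{lem:block}(ii) for every far field block. This bounds $\epsilon$ as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
(i) Only eigenvalues below $\frac32|\kappa|$ contribute to $\CD(\kappa)$, and each contributes at most $\ln K$. Lemma~\ref{lem:weyl} gives $\CD(\kappa)\le Ck^3\ln K$.

(ii) Let $J\le C\omega^3$ be the number of eigenvalues $\lambda_j\le4\omega^2$. For $\Re\kappa\in[\omega^2,2\omega^2]$ and $|\Im\kappa|\le\omega^2$ we have $k\sim\omega$ and
\[
\CD(\kappa)\le\Phi(\Re\kappa),\qquad\Phi(\lambda):=\sum_{j\le J}\ln_+\frac{2\omega^2}{|\lambda_j-\lambda|}.
\]
We may assume $J\ge1$. By the convexity of the exponential function,
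\begin{equation}\label{eq:cartan}
\frac1{\omega^2}\int_{\omega^2}^{2\omega^2}e^{\Phi(\lambda)/(2J)}\,d\lambda\le\frac1J\sum_{j\le J}\frac1{\omega^2}\int_{\omega^2}^{2\omega^2}\Big(1+\Big(\frac{2\omega^2}{|\lambda_j-\lambda|}\Big)^{1/2}\Big)d\lambda\le5 .
\end{equation}
Markov's inequality shows that $\Phi\le2J\ln(5/\delta)$ outside a set of measure at most $\delta\omega^2$.

(iii) We may assume $\CD(\kappa)>0$. Then $|\arg\kappa|<\pi/6$, so $\omega^2:=\Re\kappa$ lies in $[|\kappa|/2,|\kappa|]$. The inequality $|\lambda_j-\kappa|<t|\kappa|$ implies $|\lambda_j-\omega^2|\le2t\omega^2$, and it is impossible for $t\le1/K$. Lemma~\ref{lem:cluster} yields
\[
\CD(\kappa)=\int_{1/K}^{1/2}\#\{j:|\lambda_j-\kappa|<t|\kappa|\}\,\frac{dt}t\le Ck^3\big(1+(kh+k^{-1/2})\ln K\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:storage}]
Exclude the finitely many $\lambda$ for which $\kappa$ is an eigenvalue of the original problem or of the localized problem of a far field block. For a block with smaller box $B$, choose
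\[
r_{\tau\sigma}:=\Big\lceil C_3\big((k\rho)^3+\CD_B(\kappa)\big)^{2/3}+C\ln^2\frac{C_{\rm sp}\depth}{\tol}\Big\rceil .
\]
If $C$ is large enough, Lemma~\ref{lem:block}(i) and \eqref{eq:assemble} give the asserted accuracy.

Estimate \eqref{eq:cartan} holds also for the eigenvalues $\lambda_j^B$, with $J\le C(\omega\rho)^3$. By convexity, the mean of $\CD_B(\kappa)$ over $\lambda$ is therefore at most $2J\ln5$. By concavity, the mean of the first term in $r_{\tau\sigma}$ is at most $C(\omega\rho)^2$, which is bounded by $C\omega^22^{-2l/3}$ on level $l$. The sum of $|\tau|+|\sigma|$ over the far field blocks of one level is at most $2C_{\rm sp}N$. Summation over the levels completes the proof.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The two cubes have diameter $\sqrt3\pi$ and distance $\sqrt3\pi/\eta$, so \eqref{eq:adm} holds. By \eqref{eq:resolvent}, $\norm{\BA^{-1}}_2\le C/\omega$.

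\textbf{Step 1:} (separation of variables) For a pair $m=(m_1,m_2)$ of positive integers, let $\Be_m$ be the $L^2((0,\pi)^2)$-normalized multiple of
\[
\big(0,\ -m_2\cos(m_1x_2)\sin(m_2x_3),\ m_1\sin(m_1x_2)\cos(m_2x_3)\big).
\]
These fields are orthonormal and divergence-free, and their tangential components vanish on the lateral faces of $\Omega$. For $\BF=f(x_1)\Be_m$, the solution of the continuous problem is $\BE=g(x_1)\Be_m$, where
\[
-g''+\zeta^2g=f,\qquad g(0)=g(L)=0,\qquad\zeta^2=|m|^2-\kappa,\quad\Re\zeta>0 .
\]
Take $f(y)=\overline{\sinh\zeta(L-y)}$ on $(L-1,L)$ and $f=0$ elsewhere. For $x<y$, the Green's function is $\sinh(\zeta x)\sinh(\zeta(L-y))/(\zeta\sinh\zeta L)$. Hence
\[
\beta_m:=\frac{\norm{g}_{(0,1)}}{\norm{f}_{(0,L)}}=\frac{\int_0^1|\sinh\zeta x|^2\,dx}{|\zeta\sinh\zeta L|}\ge\frac c{|\zeta|}\,e^{-L\Re\zeta}.
\]
Here we used $|\zeta|^2\ge\omega\ge1$ and $|\sinh\zeta x|^2=\sinh^2(x\Re\zeta)+\sin^2(x\Im\zeta)$.

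\textbf{Step 2:} (choice of modes) Let $n:=\lfloor\sqrt r\rfloor+1$ and $m\in\{1,\dots,n\}^2$. If $r\le\omega^2/36$, then $n\le\omega/3$ and $|m|\le\omega/2$. In this case $|\zeta|\le2\omega$, $|\Im\zeta|\ge\sqrt3\omega/2$ and $\Re\zeta=\omega/(2|\Im\zeta|)\le1$, so $\beta_m\ge c/\omega$. If $r>\omega^2/36$, then $|\zeta|\le C\sqrt r$, so $\beta_m\ge c\,\omega^{-1}e^{-C\sqrt r}$.

Let $\beta$ be the minimum of these $\beta_m$. The corresponding right-hand sides span a space $V$ of dimension $n^2\ge r+1$. By orthogonality, $\norm{\BE}_{\{x_1<1\}}\ge\beta\norm{\BF}$ for all $\BF\in V$.

\textbf{Step 3:} (discretization) The form $a_\kappa$ is coercive by \eqref{eq:coercive}. By C\'ea's lemma and density, the Galerkin solutions $\BE_h=\sum_i\Bx_i\Psi_i$ converge to $\BE$ as $h\to0$, uniformly on the unit ball of $V$. For small $h$ we thus have $\norm{\BE_h}_{\{x_1<1\}}\ge\frac\beta2\norm{\BF}$ on $V$.

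For $h<1$, the load vector $\Bb_i=\skp{\BF,\Psi_i}$ is supported in $\sigma$, and every basis function that does not vanish on $\{x_1<1\}$ belongs to $\tau$. By \eqref{eq:basis}, $\norm{\Bb}_2\le C\norm{\BF}$ and $\norm{\BE_h}_{\{x_1<1\}}\le C\norm{\Bx|_\tau}_2$. Hence the map $\BF\mapsto\Bb$ is injective on $V$, and
\[
\norm{\BA^{-1}|_{\tau\times\sigma}\Bb}_2\ge c\beta\norm{\Bb}_2
\]
on a space of dimension at least $r+1$. It follows that $s_{r+1}(\BA^{-1}|_{\tau\times\sigma})\ge c\beta\ge c\,\omega\beta\,\norm{\BA^{-1}}_2$, which is the assertion.
\end{proof}

\begin{thebibliography}{FMP22}

\bibitem[BH03]{BH03} M.~Bebendorf and W.~Hackbusch, \emph{Existence of $\CH$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients}, Numer. Math. 95 (2003), 1--28.

\bibitem[BO09]{BO09} M.~Bebendorf and J.~Ostrowski, \emph{Parallel hierarchical matrix preconditioners for the curl-curl operator}, J. Comput. Math. 27 (2009), 624--641.

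\bibitem[CS83]{CS83} W.~Craig and B.~Simon, \emph{Subharmonicity of the Lyaponov index}, Duke Math. J. 50 (1983), 551--560.

\bibitem[CT73]{CT73} J.~M. Combes and L.~Thomas, \emph{Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators}, Comm. Math. Phys. 34 (1973), 251--270.

\bibitem[EZ18]{EZ18} B.~Engquist and H.~Zhao, \emph{Approximate separability of the Green's function of the Helmholtz equation in the high frequency limit}, Comm. Pure Appl. Math. 71 (2018), 2220--2274.

\bibitem[FMP15]{FMP15} M.~Faustmann, J.~M. Melenk, and D.~Praetorius, \emph{$\CH$-matrix approximability of the inverses of FEM matrices}, Numer. Math. 131 (2015), 615--642.

\bibitem[FMP22]{FMP22} M.~Faustmann, J.~M. Melenk, and M.~Parvizi, \emph{$\CH$-matrix approximability of inverses of FEM matrices for the time-harmonic Maxwell equations}, Adv. Comput. Math. 48 (2022). Numbering as in arXiv:2103.14981.

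\bibitem[Hac15]{Hac15} W.~Hackbusch, \emph{Hierarchical Matrices: Algorithms and Analysis}, Springer, 2015.

\bibitem[Hip02]{Hip02} R.~Hiptmair, \emph{Finite elements in computational electromagnetism}, Acta Numer. 11 (2002), 237--339.

\bibitem[HMP26]{HMP26} M.~Hauck, C.~Ma, and D.~Peterseim, \emph{Local approximation of $A$-harmonic functions and the super-localization conjecture}, arXiv:2610.25230, 2026.

\bibitem[HX07]{HX07} R.~Hiptmair and J.~Xu, \emph{Nodal auxiliary space preconditioning in $H(\operatorname{curl})$ and $H(\operatorname{div})$ spaces}, SIAM J. Numer. Anal. 45 (2007), 2483--2509.

\bibitem[Jin26]{Jin26} K.~Jin, \emph{Local approximation widths for elliptic equations with measurable coefficients}, manuscript, 2026, as cited in \cite{HMP26}.

\bibitem[LSW21]{LSW21} D.~Lafontaine, E.~A. Spence, and J.~Wunsch, \emph{For most frequencies, strong trapping has a weak effect in frequency-domain scattering}, Comm. Pure Appl. Math. 74 (2021), 2025--2063.

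\bibitem[LW00]{LW00} P.~Li and J.~Wang, \emph{Counting dimensions of $L$-harmonic functions}, Ann. of Math. (2) 152 (2000), 645--658.

\bibitem[Ma26]{Ma26} C.~Ma, \emph{A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs}, Found. Comput. Math. 26 (2026), 1699--1758.

\bibitem[Mon03]{Mon03} P.~Monk, \emph{Finite Element Methods for Maxwell's Equations}, Oxford University Press, 2003.

\bibitem[MZ25]{MZ25} C.~Ma and Y.~Zhang, \emph{Multiscale model reduction and two-level Schwarz preconditioner for $H(\operatorname{curl})$ elliptic problems}, arXiv:2506.07381, 2025.

\end{thebibliography}

\end{document}
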